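# The Small Ball Method, One Observation at a Time

Claude

*Autonomous unpublished manuscript*

## Summary

The main theorem of the thesis Mullink [2023], its Theorem 3.2, bounds the estimation error of norm penalized least squares for every sufficiently large trade-off parameter. It rests on a counting theorem under a delocalized small ball assumption, which appears there as Theorems 2.1 and 2.2.

We give simpler proofs of both steps. The usual proof of the counting theorem smooths an indicator and then invokes bounded differences, symmetrization and contraction. We replace all of this by one elementary lemma about a single observation, followed by Chernoff's argument. The error bound then takes one rescaling and one quadratic inequality.

Both conclusions also improve. The failure probability $2e^{-\epsilon^2N/16}$ becomes $e^{-\epsilon N/16}$, and one of the three terms in the error bound disappears.

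## 1 Introduction

Throughout, $X,X_1,\dots,X_N$ are independent with law $\mu$. We write $P_N$ for the empirical mean and $\|\cdot\|$ for the norm of $L^2(\mu)$. The variables $\sigma,\sigma_1,\dots,\sigma_N$ are independent uniform signs, independent of the sample, and

$$\operatorname{Rad}\mathcal F=\mathbb E\sup_{f\in\mathcal F}\frac1N\sum_{i=1}^N\sigma_if(X_i).$$

As in Mullink [2023], suprema and infima are assumed to be measurable and risk minimizers are assumed to exist.

### 1.1 Problem setting

Let $E\subset L^2(\mu)$ be a vector space with a norm $\Psi$, and let $\mathcal F\subset E$ be convex. For a square integrable response $Y$, let $f^*$ minimize $\mathbb E(f(X)-Y)^2$ over $\mathcal F$. Given independent copies $(X_i,Y_i)$ of $(X,Y)$ and $\lambda>0$, the estimator $\hat f$ minimizes

$$P_N(f(X)-Y)^2+\lambda\Psi(f)$$

over $\mathcal F$. The aim is to bound $\|\hat f-f^*\|$.

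### 1.2 The small ball method

The method of Koltchinskii and Mendelson [2015] and Mendelson [2015] bounds $P_Nf^2$ from below by counting the sample points at which $|f|$ is large. The simplest earlier proof of the counting theorem that we know is that of Mendelson [2015, Theorem 5.4]. Tropp [2015, Proposition 5.1] and Mullink [2023] follow it. It introduces a Lipschitz ramp function and uses three theorems: the bounded differences inequality, the symmetrization inequality and the contraction principle.

Lecué and Mendelson [2018] applied the method to $\hat f$ for $\lambda$ in a bounded window. They treat a $\Psi$-sphere, its exterior and its interior in turn. Mullink [2023] removes the upper limit on $\lambda$ by means of three lemmas (3.5, 3.8 and 3.10), with separate rescalings for a norm dominated and a loss dominated regime.

### 1.3 Overview of the report

Section 2 proves the counting theorem. We start from the Rademacher supremum and exchange its terms, one at a time, for the indicators that we want to count. The new ingredient is Lemma 2.1, which shows that each exchange gains at least $\epsilon$ on average.

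The devices around this lemma are borrowed. Exchanging one term at a time is Lindeberg's idea. Potentials that combine an observed past with a randomly signed future come from online learning; see Rakhlin et al. [2012]. Averaging over one sign, as in (2), is also how the proof of the contraction principle begins (Ledoux and Talagrand [1991]).

Section 3 proves the error bound. The expansion of the loss, the rescaling along rays and the use of norming functionals in (7) are due to Lecué and Mendelson [2018]. The saving comes from rescaling only once and keeping the quadratic term in both regimes. The appendix contains a counterexample that is not needed for the proofs.

## 2 The small ball method

In this section $\phi$ denotes either $\phi(t)=t$ or $\phi(t)=|t|$, so that the one-sided and two-sided statements are proved together.

### 2.1 A global result

**Theorem 2.1.** *Let $\mathcal F\subset L^2(\mu)$, let $T:\mathcal F\to[0,\infty)$ be any function, and let $\epsilon\in(0,1]$ and $\kappa,r>0$. Suppose that*

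1. *$P\big(\phi(f(X))\ge\kappa T(f)\big)\ge\epsilon$ for every $f\in\mathcal F$ with $T(f)\ge r$;*
2. *$\operatorname{Rad}\mathcal F\le\kappa\epsilon r/32$.*

*Then, with probability at least $1-e^{-\epsilon N/16}$, every $f\in\mathcal F$ with $T(f)\ge r$ satisfies*

$$\#\Big\{i\le N:\ \phi(f(X_i))\ge\frac{\kappa T(f)}2\Big\}\ge\frac{\epsilon N}2 .$$

Condition 1 is the delocalized small ball assumption. Since $\epsilon\le1$, the case $\phi(t)=t$ contains Theorem 2.1 of Mullink [2023].

We first normalize. Discard the functions with $T(f)<r$, which does not increase $\operatorname{Rad}\mathcal F$. We may assume that some function remains. Multiply all functions, $T$ and $r$ by one positive constant so that $\kappa r=4$, and put

$$t_f=\kappa T(f)/2,\qquad I_f(x)=\mathbf 1\{\phi(f(x))\ge t_f\}.$$

Then $t_f\ge2$, and the hypotheses give

$$P\big(\phi(f(X))\ge t_f+2\big)\ge\epsilon\quad\text{for all }f\in\mathcal F,\qquad \operatorname{Rad}\mathcal F\le\epsilon/8. \tag{1}$$

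The lemma compares two perturbations of a minimization problem over $\mathcal F$. Adding $I_f(x)$ raises the minimum, while adding $\sigma f(x)$ lowers it on average. The idea is that, with probability at least $\epsilon$, either all near-minimizers reach their thresholds at $X$, or two of them differ enough at $X$ for a random sign to notice.

**Lemma 2.1.** *Let $b:\mathcal F\to[0,\infty)$ have infimum $0$, and define*

$$D(x)=\inf_f\,[b(f)+I_f(x)],\qquad W(x)=-\mathbb E_\sigma\inf_f\,[b(f)+\sigma f(x)].$$

*Then $0\le D\le1$, $W\ge0$ and $\mathbb ED(X)+\mathbb EW(X)\ge\epsilon$.*

*Proof.* The bounds on $D$ are clear. Writing out the two values of $\sigma$ and using the symmetry between $f$ and $g$ gives

$$2W(x)=\sup_{f,g}\big[\,|g(x)-f(x)|-b(f)-b(g)\,\big]. \tag{2}$$

Taking $f=g$ shows that $W\ge0$.

Fix $s\in(0,1)$. Let $\mathcal G=\{f:b(f)<s\}$ and $\tau=\sup_{g\in\mathcal G}t_g$, which may be infinite. Put

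$$A=\Big\{x:\ \sup_{g\in\mathcal G}\phi(g(x))\ge\tau+2\Big\}.$$

Then $\mu(A)\ge\epsilon$. Indeed, by (1) this holds with any $t_g$, $g\in\mathcal G$, in place of $\tau$, and those sets decrease to $A$ as $t_g\uparrow\tau$.

Suppose that $x\in A$ and $D(x)<s$. Some $f$ has $b(f)+I_f(x)<s<1$, so $f\in\mathcal G$ and $\phi(f(x))<t_f\le\tau$. Since $x\in A$, some $g\in\mathcal G$ satisfies

$$|g(x)-f(x)|\ge\phi(g(x))-\phi(f(x))>2 .$$

Now (2) gives $W(x)>1-s$. We have shown that

$$\epsilon\le P(D(X)\ge s)+P(W(X)>1-s).$$

Integrating over $s\in(0,1)$ proves the lemma. ∎

*Proof of Theorem 2.1.* Write $\mathbb E_k$ for expectation conditional on $X_1,\dots,X_k$, and set

$$M_k=\mathbb E_k\inf_f\Big[\sum_{i\le k}I_f(X_i)+\sum_{i>k}\sigma_if(X_i)\Big].$$

All infima in this proof are integrable, since by Jensen's inequality deleting terms from a Rademacher sum does not increase its expected supremum. The two endpoints are

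$$M_0=-N\operatorname{Rad}\mathcal F\ge-\epsilon N/8,\qquad M_N=\min_f\sum_{i=1}^NI_f(X_i).$$

Fix $k\ge1$ and let $B(f)$ be the expression in brackets with its $k$-th term removed. It is independent of $(X_k,\sigma_k)$, so $\mathbb E_k\inf B=\mathbb E_{k-1}\inf B$. Define $D$ and $W$ from $b=B-\inf B$. Then

$$M_k-M_{k-1}=d+w,\qquad d=\mathbb E_kD(X_k)\in[0,1],\qquad w=\mathbb E_{k-1}W(X_k)\ge0 .$$

Lemma 2.1, applied conditionally on all variables other than $(X_k,\sigma_k)$, gives $\mathbb E_{k-1}d+w\ge\epsilon$.

By convexity and $e^{-1/2}<5/8$, we have $e^{-d/2}\le1-3d/8$. Hence

$$\mathbb E_{k-1}e^{-(M_k-M_{k-1})/2}\le e^{-w/2}\Big(1-\tfrac38\mathbb E_{k-1}d\Big)\le e^{-\frac38(w+\mathbb E_{k-1}d)}\le e^{-3\epsilon/8}.$$

Iterating gives $\mathbb Ee^{-(M_N-M_0)/2}\le e^{-3\epsilon N/8}$. If $M_N<\epsilon N/2$, then $M_N-M_0<5\epsilon N/8$. By Markov's inequality this has probability at most

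$$e^{5\epsilon N/16}\,e^{-3\epsilon N/8}=e^{-\epsilon N/16}.\qquad∎$$

### 2.2 Localization

The passage to a localized complexity is the scaling argument of Mendelson [2015]. It gives Theorem 2.2 of Mullink [2023] with the improved probability.

**Theorem 2.2.** *Let $\mathcal F$ be star-shaped around $0$ and let $T$ be positively homogeneous. Then Theorem 2.1 remains true with condition 2 replaced by*

$$\operatorname{Rad}\{f\in\mathcal F:T(f)\le r\}\le\kappa\epsilon r/32 .$$

*Proof.* Apply Theorem 2.1 to $\{f\in\mathcal F:T(f)\le r\}$. If $T(f)\ge r$, then $rf/T(f)$ lies in this class, has $T$-value $r$, and has the same count as $f$. ∎

Letting $r$ decrease to the infimum $r^*$ of the admissible radii gives the conclusion for all $f$ with $T(f)>r^*$, with the same probability.

For $T(f)=\|f\|$, summing over the counted indices gives

$$P_Nf^2\ge\frac{\kappa^2\epsilon}8\|f\|^2\qquad\text{whenever }f\in\mathcal F,\ \|f\|\ge r. \tag{3}$$

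## 3 Applications

### 3.1 Norm penalized estimators

We return to Section 1.1. Fix $\rho,r>0$. In Mullink [2023], $r$ is the critical radius $r(\rho)$; here it enters only through the definitions below. Put

$$\xi=f^*(X)-Y,\qquad \mathcal H=\mathcal F-f^*,\qquad K=\{g\in\mathcal H:\|g\|\le r,\ \Psi(g)\le\rho\}.$$

Let $\Gamma$ be the set of linear functionals $z$ on $E$ of dual norm one such that $z(v)=\Psi(v)$ for some $v\in E$ with $\Psi(v-f^*)\le\rho/20$. The sparsity parameter of Lecué and Mendelson [2018] is

$$\Delta=\Delta(\rho)=\inf_{g\in K,\ \Psi(g)=\rho}\ \sup_{z\in\Gamma}z(g).$$

Define $\theta$ and $\lambda_0$ by

$$\theta=\frac{\kappa^2\epsilon r^2}{80},\qquad\lambda=\frac{\lambda_0\theta}\rho .$$

Let $\mathcal A$ be the event on which both of the following hold:

* **(M)** $2\,|(P_N-\mathbb E)\xi g|\le\theta$ for all $g\in K$.
* **(Q)** $P_Nh^2\ge\frac{\kappa^2\epsilon}8\|h\|^2=10\theta\|h\|^2/r^2$ for all $h\in\mathcal H$ with $\|h\|\ge r$.

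This is the event of Section 3.4 of Mullink [2023]. The first condition is printed there with random signs. We state it in the centered form in which the proofs there use it.

The multiplier radius of the thesis is defined by requiring (M) with high probability, say $1-\delta$. If moreover $\mathcal H$ satisfies the hypotheses of Theorem 2.2 with $T=\|\cdot\|$, then (3) gives

$$P(\mathcal A)\ge1-\delta-e^{-\epsilon N/16}.$$

Let $\mathcal A_{\rm loc}$ be the larger event in which (Q) is required only for $\Psi(h)\le\rho$. The same probability bound holds for $\mathcal A_{\rm loc}$ when those hypotheses are imposed only on $\{h\in\mathcal H:\Psi(h)\le\rho\}$.

### 3.2 Results for (over-)regularized estimators

**Theorem 3.1.** *Suppose that $\lambda_0\Delta>\rho$. On $\mathcal A$,*

$$\|\hat f-f^*\|\le r\max\Big\{1,\frac{1+\lambda_0}{10}\Big\}.$$

The number $(1+\lambda_0)/10$ is a convex combination of $1$ and $\lambda_0/9$. So Theorem 3.1 implies

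$$\|\hat f-f^*\|\le r\max\Big\{1,\ \frac{\rho/10}{\lambda_0\Delta-\rho},\ \frac{\lambda_0}9\Big\}, \tag{4}$$

which is Theorem 3.2 of Mullink [2023].

In high-dimensional problems often only $\mathcal A_{\rm loc}$ is likely, and this is the event that the critical radius of the $\Psi$-ball controls. The same computation covers it.

**Theorem 3.2.** *Suppose that $\lambda_0\Delta>\rho$. On $\mathcal A_{\rm loc}$,*

$$\max\Big\{\frac{\|\hat f-f^*\|}r,\frac{\Psi(\hat f-f^*)}\rho\Big\}\le\max\Big\{1,\ \frac{\lambda_0\rho/10}{\lambda_0\Delta-\rho},\ \frac{1+\lambda_0}{10}\Big\}.$$

**Relationship to earlier results.** If $\Delta\ge4\rho/5$ and $10/7\le\lambda_0\le9$, the last maximum equals $1$. This is the conclusion of Lecué and Mendelson [2018, Theorem 3.2], in the present normalization.

The middle term in Theorem 3.2 carries a factor $\lambda_0$ that is absent from (4). This factor also arises in the proof of Lemma 3.8 of Mullink [2023], where it is lost in rearranging $\lambda_0(C\Delta/\rho-\sigma/10)>C$. Theorem 3.1 shows that (4) is nevertheless true on $\mathcal A$, as stated there. The appendix shows that it can fail on $\mathcal A_{\rm loc}$.

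### 3.3 Proof of the previous results

Put

$$h=\hat f-f^*,\qquad u=\|h\|/r,\qquad t=\max\{u,\Psi(h)/\rho\}.$$

Both theorems are trivial if $t\le1$, so let $t>1$. By convexity, $g=h/t$ belongs to $K$.

The function $s\mapsto\mathbb E(\xi+sg)^2$ is minimal on $[0,1]$ at $0$, so $\mathbb E\xi g\ge0$. Thus (M) gives $-2P_N\xi h\le\theta t$. Comparing the penalized empirical risks of $\hat f$ and $f^*$ now yields

$$\frac{P_Nh^2}\theta\le t-\frac{\lambda_0}\rho\big(\Psi(\hat f)-\Psi(f^*)\big). \tag{5}$$

If $t=u$, we use the triangle inequality:

$$\Psi(\hat f)-\Psi(f^*)\ge-\Psi(h)\ge-\rho u. \tag{6}$$

If $t>u$, then $\Psi(g)=\rho$. Each $z\in\Gamma$, with its vector $v$, satisfies $z(f^*)=\Psi(v)+z(f^*-v)\ge\Psi(f^*)-\rho/10$. Since $\Psi(\hat f)\ge z(f^*)+t\,z(g)$, taking the supremum over $z$ gives

$$\Psi(\hat f)-\Psi(f^*)\ge t\Delta-\rho/10. \tag{7}$$

Substituting into (5),

$$\frac{P_Nh^2}\theta\le\begin{cases}(1+\lambda_0)\,u&\text{if }t=u,\\[2pt] \lambda_0/10-(\lambda_0\Delta/\rho-1)\,t&\text{if }t>u.\end{cases} \tag{8}$$

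*Proof of Theorem 3.1.* We may assume $u>1$. By (Q), the left side of (8) is at least $10u^2$. Since $\lambda_0\Delta>\rho$, the right side is at most $(1+\lambda_0)u$ in both cases. Hence $u\le(1+\lambda_0)/10$. ∎

*Proof of Theorem 3.2.* If $t=u$, then $\|g\|=r$, and (Q) for $g$ gives $P_Nh^2\ge10\theta t^2$. So (8) gives $t\le(1+\lambda_0)/10$. If $t>u$, then (8) and $P_Nh^2\ge0$ give $t\le(\lambda_0\rho/10)/(\lambda_0\Delta-\rho)$. ∎

**Approximate minimizers.** Suppose that the penalized empirical risk of $\hat f$ exceeds that of $f^*$ by at most $\alpha^2$. This adds $\alpha^2/\theta$ to the right sides of (5) and (8). Under the hypotheses of Theorem 3.1, $u>1$ then implies $9u^2\le\lambda_0u+\alpha^2/\theta$. Therefore

$$u\le\max\Big\{1,\ \frac{\lambda_0}{18}+\sqrt{\frac{\lambda_0^2}{324}+\frac{\alpha^2}{9\theta}}\Big\},$$

which implies Theorem 3.3 of Mullink [2023].

## 4 Discussion and conclusion

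The route from the small ball assumption to the error bound now consists of Lemma 2.1, one exponential moment computation and inequality (8). The only outside inequalities used are those of Jensen and Markov.

The earlier proof of the counting theorem controls the deviation of a smoothed count from its mean over the whole class. That is why it needs concentration, symmetrization and contraction. The proof here never forms that empirical process. At each step it uses the small ball assumption only for near-minimizers that are chosen independently of the next observation.

It also never divides a function by $T(f)$. The proof of Theorem 2.1 in Mullink [2023] pulls such a factor out of a Rademacher supremum, a step that needs a condition such as $0\in\mathcal F$. Here the theorem holds for arbitrary $\mathcal F$ and $T$, as stated.

The exponent $\epsilon N$ has the right order for $\epsilon\le1/2$. The indicator of a set of measure $\epsilon$ vanishes on the whole sample with probability $(1-\epsilon)^N\ge e^{-2\epsilon N}$.

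## 5 Appendix

### 5.1 The bound (4) can fail on the localized event

Take $N=\rho=r=\kappa=\epsilon=1$, so that $\theta=1/80$, and take $\lambda_0=11/10$. Let $X\in\{0,1\}$ with $P(X=1)=10^{-4}$. Let $f^*\equiv1$ and $g(0)=\eta=10^{-3}$, and choose $g(1)>0$ so that $\|g\|=0.99$. On the span $E$ of $f^*$ and $g$, set

$$\Psi(af^*+sg)=\max\Big\{\Big|\frac a{10}+\frac{19s}{21}\Big|,\ |s|\Big\},\qquad\mathcal F=\{f^*+sg:s\ge0\}.$$

Let $\xi=0$ when $X=1$, and let $\xi=\pm\theta/(2\eta)$ with equal probabilities when $X=0$. Then $f^*$ minimizes the risk for $Y=f^*(X)-\xi$.

Here $K=\{sg:0\le s\le1\}$, and (M) always holds. On $\{h\in\mathcal H:\Psi(h)\le1\}=K$, both (Q) and the delocalized small ball assumption are vacuous, and $\operatorname{Rad}K=\mathbb E|g(X)|/2<1/32$. In particular, $\mathcal A_{\rm loc}$ has probability one.

The vector $v=f^*/21+g/20$ satisfies $\Psi(v)=\Psi(v-f^*)=1/20$. Hence the functional $z(af^*+sg)=s$ belongs to $\Gamma$, and $\Delta=1$. The right side of (4) therefore equals $1$.

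With probability almost $1/2$, we have $X_1=0$ and $\xi_1<0$. Up to an additive constant, the penalized empirical risk of $f^*+sg$, divided by $\theta$, is then

$$80\eta^2s^2-s+\frac{11}{10}\max\Big\{\frac1{10}+\frac{19s}{21},\ s\Big\}.$$

Its derivative is $160\eta^2s-1/210<0$ for $s<21/20$, and is positive for $s>21/20$. So $\|\hat f-f^*\|=1.05\cdot0.99>1$.
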